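# The Distortion Threshold for Acceleration in Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm C-FISTA minimizes a composition $H\circ B$ at an accelerated linear rate when $H$ is strongly convex, $B$ is bi-Lipschitz, and a curvature constant of $B$ is small. We ask whether the curvature condition can be dropped when $B$ is nearly an isometry. Let $\kappa$ be the condition number and $1+\delta$ the squared distortion of $B$. For every fixed $\delta>0$, we prove that deterministic first-order methods need $\kappa^{1-o(1)}$ queries, even when $H=\frac12\|\cdot\|^2$. The exponent of $\kappa$ therefore jumps from $1/2$ to $1$ at $\delta=0$. We also locate the scale of the transition. For $\delta=(\ln\kappa)^{-a}$ the exponent tends to $1$ as $a\to0$, while a recursive variant of C-FISTA brings it down to $1/2$ as $a\to\infty$.

## 1 Introduction

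The composite model
$$\min_x\; H(B(x))+R(x)$$
is solved at an accelerated linear rate by the algorithm C-FISTA of Garner and Zhang [1]. Their guarantee involves five constants. The function $H$ is $\mu$-strongly convex and $L$-smooth, the map $B$ multiplies squared distances by factors between $\tau$ and $r$, and $\xi$ bounds the curvature of $B$ in the direction of $\nabla H$. The guarantee requires $\xi<\tau\mu$.

We study the case in which $B$ is a change of variables and there is no regularizer:
$$\min_{x\in\mathbb R^n} f(x):=H(B(x)),\qquad B:\mathbb R^n\to\mathbb R^n. \tag{1}$$
Here gradient descent converges linearly however large $\xi$ is. If $r=\tau$, then $B$ is a similarity and acceleration is available. Is it still available when $r/\tau$ is merely close to one?

Consider all instances of (1), in all dimensions, with
$$\frac r\tau\le 1+\delta,\qquad \frac{rL+\xi}{\tau\mu}\le\kappa .$$
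Let $\mathcal N(\kappa,\delta)$ be the least number of evaluations of $(f,\nabla f)$ with which a deterministic algorithm can always halve the optimality gap of a given starting point. Like C-FISTA, the algorithm knows the constants and sees $H$ and $B$ only through their composition. Gradient descent and the classical convex lower bound [2] give $\sqrt\kappa\lesssim\mathcal N(\kappa,\delta)\lesssim\kappa$.

Model (1) is hidden strongly convex in the sense of Fatkhullin, He and Hu [3], who analyze non-accelerated gradient methods for it. It also satisfies the Polyak–Łojasiewicz inequality, under which Yue, Fang and Lin [4] proved that gradient descent is optimal. Their lower bound concerns a much larger class and does not supply a nearly isometric $B$. If $f$ is itself convex, its quadratic growth suffices for acceleration [5].

Two other perturbations of convexity are known to affect acceleration. Negative curvature of the underlying space obstructs it [6, 7]. Relative gradient errors of order $\kappa^{-1/2}$ preserve it [8], while errors much larger than $1/\ln\kappa$ rule out the $\sqrt\kappa$ rate for the methods considered in [9]. In our problem the space is Euclidean and the oracle is exact. We know of no earlier work on the dependence of $\mathcal N$ on small $\delta$.

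### 1.1 Main Contributions

Our results are summarized as follows.

**Theorem 1.** *As $\kappa\to\infty$,*
$$\mathcal N\big(\kappa,(\ln\kappa)^{-a}\big)\ \ge\ \kappa^{\,1-4a-o(1)}\qquad\text{for fixed }0<a<\tfrac14, \tag{2}$$
$$\mathcal N\big(\kappa,(\ln\kappa)^{-a}\big)\ \le\ \kappa^{\,\frac12+\frac1{4a-6}+o(1)}\qquad\text{for fixed }a>\tfrac32. \tag{3}$$
*Consequently $\mathcal N(\kappa,\delta)=\kappa^{1-o(1)}$ when $\delta\ge(\ln\kappa)^{-o(1)}$, and in particular for every fixed $\delta>0$. If $\delta$ decays faster than every power of $1/\ln\kappa$, then $\mathcal N(\kappa,\delta)=\kappa^{1/2+o(1)}$.*

The first contribution is the lower bound (2). Its instances are zero-residual least-squares problems $f=\frac12\|B\|^2$ whose Jacobian is everywhere within $O(\delta)$ of an orthogonal matrix. Even on these problems, no deterministic method improves on gradient descent by a power of $\kappa$ when $\delta$ is fixed.

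The second contribution is the algorithm behind (3), which needs neither convexity of $f$ nor the condition $\xi<\tau\mu$. If $\delta\le\kappa^{-c}$ for any fixed $c>0$, its cost is $\sqrt\kappa$ up to a polylogarithmic factor.

### 1.2 Organization of the Paper

Section 2 states the assumptions and the algorithm, and proves (3). Section 3 motivates the lower bound. Section 4 constructs the near-isometry on which it rests, and Section 5 proves (2). Section 6 lists the remaining questions. Throughout, $C$ and the constants implicit in $\lesssim$ are absolute.

## 2 A Recursive Composite Optimization Algorithm

Write $J_B$ for the Jacobian of $B$. We assume the following for all $x,y\in\mathbb R^n$.

- **(A0)** $H$ is $\mu$-strongly convex and $\nabla H$ is $L$-Lipschitz.
- **(A1)** $B$ is continuously differentiable and $\|B(x)-B(y)\|^2\le r\|x-y\|^2$.
- **(A2)** $\|B(x)-B(y)\|^2\ge\tau\|x-y\|^2$, where $\tau>0$.
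- **(A3)** $|\nabla H(B(y))^\top(J_B(x)-J_B(y))(x-y)|\le\xi\|x-y\|^2$.

These are the inequalities used in [1], without the convexity of $H\circ B$. By rescaling we take $\tau=\mu=1$, and we assume $\kappa\ge2$.

The algorithm has an integer parameter $1\le M\le\log_2\kappa$. For $0\le j\le M$, put
$$Q=(40\kappa)^{1/M},\qquad\theta=(8MQ)^{-1/2}\le\tfrac14,\qquad\lambda_j=\frac{Q^j}8,\qquad\sigma_j=\frac12-\frac j{4M}.$$
Given a center $c$, level $j$ seeks a point $x$ with
$$\|\nabla f(x)+\lambda_j(x-c)\|\le\sigma_j\|\nabla f(x)\|. \tag{4}$$

> **Algorithm 1: $\mathrm{Solve}(j,c)$**
>
> **Step 0.** If $j=M$, return $c-\nabla f(c)/\lambda_M$. Otherwise set $x^0=\mathrm{Solve}(j+1,c)$, $z^0=c$ and $k=0$.
>
> **Step 1.** If $x^k$ satisfies (4), return it.
>
> **Step 2.** Set
> $$y^k=\frac{x^k+\theta z^k}{1+\theta},\qquad x^{k+1}=\mathrm{Solve}\Big(j+1,\ \frac{c+(Q-1)y^k}Q\Big),$$
> $$z^{k+1}=(1-\theta)z^k+\theta x^{k+1}-2\theta\Big(\frac{\nabla f(x^{k+1})}{\lambda_j}+x^{k+1}-c\Big).$$
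> Increase $k$ by one and go to Step 1.

Each level uses the extrapolation of C-FISTA with a relative-error proximal step in the manner of Monteiro and Svaiter [10]. Nesting accelerated solvers is familiar from recursive preconditioning [11]. The tolerances $\sigma_j$ are chosen so that errors add across the levels rather than multiply.

### 2.1 Discussion of Assumptions

**Remark 1.** The quantity $(\nabla f(x)-\nabla f(y))^\top(x-y)$ differs from the expression in (A3) by at most $rL\|x-y\|^2$. Hence, as noted in [1], $\nabla f$ is $(rL+\xi)$-Lipschitz. Conversely, if $\nabla f$ is $\hat L$-Lipschitz, then (A3) holds with $\xi=\hat L+rL$.

By (A2), the image of $B$ is open and closed, so $B$ is a bijection. Also $\|\nabla H(B(x))\|\le\|\nabla f(x)\|$. Strong convexity of $H$ then gives a unique minimizer $x^*$, with
$$\tfrac12\|x-x^*\|^2\le f(x)-f(x^*)\le\tfrac12\|\nabla f(x)\|^2. \tag{5}$$

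Small distortion enters the analysis through one inequality. Its proof begins with a midpoint estimate of a kind that is classical for near-isometries [12].

**Lemma 1.** *Let $\epsilon=\delta\lceil\log_2\kappa\rceil$. For all $x,z$,*
$$f(z)\ge f(x)+\nabla f(x)^\top(z-x)-\epsilon\|\nabla f(x)\|\,\|z-x\|.$$

*Proof.* Fix $p,h\in\mathbb R^n$ and let $\bar u=\frac12(B(p+h)+B(p-h))$. Every $u\in\mathbb R^n$ is an image of $B$. Applying the parallelogram law in the image and in the domain gives
$$\|u-\bar u\|^2\le(1+\delta)\|u-B(p)\|^2+\delta\|h\|^2.$$
Take $u$ at distance $\|h\|$ from $B(p)$, on the side opposite to $\bar u$. Then $(\|h\|+\|B(p)-\bar u\|)^2\le(1+2\delta)\|h\|^2$, so $\|B(p)-\bar u\|\le\delta\|h\|$.

Now let $h=z-x$ and
$$q_i=2^i\,\nabla H(B(x))^\top\big(B(x+2^{-i}h)-B(x)\big).$$
The midpoint estimate gives $|q_i-q_{i+1}|\le\delta\|\nabla f(x)\|\|h\|$. Integrating (A3) gives
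$$|q_i-\nabla f(x)^\top h|\le2^{-i-1}\xi\|h\|^2,$$
which is at most $\frac12\|h\|^2$ for $i=\lceil\log_2\kappa\rceil$. Finally, (A0) and (A2) give $f(z)\ge f(x)+q_0+\frac12\|h\|^2$. Combining the three estimates proves the lemma. ∎

#### 2.1.1 Example Models

- If $B$ is affine, then $\xi=0$ and C-FISTA applies at any distortion.
- Identify $\mathbb R^2$ with $\mathbb C$ and let $B(z)=z\exp(i\beta\ln(1+|z|^2))$, a smoothed logarithmic spiral [12]. For small $\beta>0$ its distortion is $1+O(\beta)$. Its Jacobian nevertheless turns through a right angle over a range of scales of ratio $e^{O(1/\beta)}$. Such maps account for the logarithm in Lemma 1.

### 2.2 Convergence Analysis

**Theorem 2.** *Suppose $4\delta\lceil\log_2\kappa\rceil\le\theta$. Then $x=\mathrm{Solve}(0,c)$ satisfies*
$$f(x)-f(x^*)\le\tfrac19\big(f(c)-f(x^*)\big),$$
*and is computed with at most $\sqrt\kappa\,\big(C\sqrt M\ln(MQ)\big)^M$ gradient evaluations.*

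*Proof.* We show by downward induction that level $j$ terminates with (4). At level $M$ we have $\lambda_M=5\kappa$. The left side of (4) is then $\|\nabla f(x)-\nabla f(c)\|\le\frac15\|\nabla f(c)\|$, which is at most $\frac14\|\nabla f(x)\|$.

Let $j<M$. Put $\psi(x)=f(x)/\lambda_j+\frac12\|x-c\|^2$, let $p$ be a global minimizer of $\psi$, and let $D=\|c-p\|$. Consider a point $x$ produced by level $j+1$ from an extrapolated point $y$, with $y=c$ for the call in Step 0. Suppose that $x$ fails (4), and put $G=\nabla\psi(x)$. The induction hypothesis and the failure say that
$$\|G+(Q-1)(x-y)\|\le\frac{\sigma_{j+1}}{\lambda_j}\|\nabla f(x)\|,\qquad\|G\|>\frac{\sigma_j}{\lambda_j}\|\nabla f(x)\|.$$
Since $\sigma_{j+1}/\sigma_j\le1-\frac1{2M}$, it follows that
$$G^\top(y-x)\ge\frac{\|G\|^2}{2MQ}=4\theta^2\|G\|^2. \tag{6}$$
Also $\|\nabla f(x)\|/\lambda_j\le4\|G\|$. Lemma 1 and the hypothesis $4\epsilon\le\theta$ therefore give, for every $u$,
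$$
\begin{aligned}
\psi(u)-\psi(x)-G^\top(u-x)&\ge\tfrac12\|u-x\|^2-\theta\|G\|\|u-x\|\\
&\ge\tfrac14\|u-x\|^2-\theta^2\|G\|^2.
\end{aligned}\tag{7}
$$
Taking $u=p$ in the first inequality gives $\|x-p\|\le4\|G\|$ and $\psi(x)-\psi(p)\le2\|G\|^2$. Since $\|x-c\|\le5\|G\|$, every failing point satisfies
$$\|G\|\ge D/9. \tag{8}$$

Define $V_k=\psi(x^k)-\psi(p)+\frac14\|z^k-p\|^2$. If $x^0$ fails, then (6) and (7), with $y=c$ and $u=p$, give $3\theta^2\|G\|\le D$. Hence $D>0$ and $V_0\le D^2/\theta^4$.

Suppose that $x^{k+1}$ fails, and let $G=\nabla\psi(x^{k+1})$. Average (7) at $u=x^k$ and $u=p$, with weights $1-\theta$ and $\theta$. Add the inequality
$$
\begin{aligned}
\tfrac14\|z^{k+1}-p\|^2\le{}&\tfrac{1-\theta}4\|z^k-p\|^2+\tfrac\theta4\|x^{k+1}-p\|^2\\
&-\theta G^\top\big((1-\theta)z^k+\theta x^{k+1}-p\big)+\theta^2\|G\|^2.
\end{aligned}
$$
Using the definition of $y^k$ and then (6), we obtain
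$$
\begin{aligned}
V_{k+1}&\le(1-\theta)V_k-(1-\theta^2)G^\top(y^k-x^{k+1})+2\theta^2\|G\|^2\\
&\le(1-\theta)V_k-\theta^2\|G\|^2.
\end{aligned}
$$
If $x^0,\dots,x^k$ all fail, where $k\ge1$, then $V_k\ge0$ and (8) force $(1-\theta)^k\ge\theta^6/81$. So level $j$ terminates after $O(\theta^{-1}\ln\theta^{-1})$ calls to level $j+1$. Multiplying over the levels and using $Q^M=40\kappa$ gives the stated cost.

At level $0$, (4) and (5) give
$$4\|\nabla f(x)\|\le\|x-c\|\le\|\nabla f(x)\|+\|c-x^*\|.$$
Applying (5) twice more gives the factor $1/9$. ∎

*Proof of (3).* Take $M=\lceil\ln(40\kappa)/((2a-3)\ln\ln\kappa)\rceil$, so that $Q\le(\ln\kappa)^{2a-3}$. Then $\epsilon^2/\theta^2\lesssim M/\ln\kappa\to0$, and Theorem 2 applies for large $\kappa$. Its cost is at most
$$\sqrt\kappa\,(\ln\kappa)^{(1/2+o(1))M}=\kappa^{\frac12+\frac1{4a-6}+o(1)}.\qquad∎$$

**Remark 2.** If $\delta\le\kappa^{-c}$, any fixed integer $M>1/(2c)$ is admissible for large $\kappa$. The cost is then $O_M(\sqrt\kappa\ln^M\kappa)$.

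## 3 Motivation: Spirals and Decoy Directions

This section is informal and is not used in the proofs.

Place the minimizer far away in an unknown direction $e$. A spiral in the plane of $e$ and a decoy direction $e_t$ makes the local gradient point along $e_t$ instead of $e$. An algorithm exhausts this decoy with one long step, so many decoys are needed. Giving each its own range of scales would make $\kappa$ exponential in their number.

We instead arrange the decoys in a forest and tie the radius of each spiral to the position of the query relative to its parent. Along any branch, either many spirals each turn the gradient slightly, or enough scales remain for a few spirals to turn it completely.

The main difficulty is that the shears of the spirals accumulate. We cancel their leading part by carrying a frame that stays normal to each bent coordinate axis. This idea of successive displacements along updated normals goes back to Nash [13].

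## 4 A Near-Isometry with a Hidden Direction

Let $\eta>0$ be smaller than a suitable absolute constant. Let $K$ be an integer larger than a suitable absolute constant, and put
$$b=\Big\lfloor\frac{\eta K}{\ln K}\Big\rfloor,\qquad\gamma=K^{-2},\qquad\ell=\lceil2K^4\ln K\rceil,\qquad R_*=(81K)^\ell.$$
We assume $b\ge2$, so that $\eta\ge1/K$.

**The forest.** The *nodes* are the words of lengths $1,\dots,\ell$ over an alphabet of size $b$, numbered $1,\dots,N$ in lexicographic order. Deleting the last letter of a word gives its parent. Words of length $1$ are *roots* and count as siblings. Words of length $\ell$ are *leaves*. Thus $N\ge b^\ell$, each node is immediately followed by its descendants, and any $\ell$ consecutive nodes include a leaf.

We work in $\mathbb R^{N+1}$, with $e=e_{N+1}$ and $\mathcal V_k=\operatorname{span}(e_1,\dots,e_k)$. The notations $w_{\ge t}$ and $w_{>t}$ denote final segments of a vector $w$.

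**The scales.** For $i\le N+1$ and $t\le N$, set
$$s_i=\big(1+\|w_{\ge i}\|^2\big)^{1/2},\qquad\rho_t=\big(w_t^2+s_{t+1}^2/K^2\big)^{1/2}.$$
Then $1/K\le s_t/K\le\rho_t\le s_t$. Define the radius $R_t=R_*$ for a root. For a node $t$ with parent $p$, define it by
$$\frac1{R_t}=2K\Big(\frac1{R_p}+\frac1{s_p}\Big). \tag{9}$$
Put $d_t=\ln(R_t/\rho_t)$. Call $t$ *active* at $w$ if $d_t\ge0$, and *turning* if $0\le d_t\le3/\gamma$.

**The angles.** Let $\Theta$ be the convolution of $d\mapsto\min\{\gamma(d-\frac12)_+,\frac\pi2\}$ with a fixed smooth probability density supported in $[-\frac12,\frac12]$. Then $\Theta=0$ on $(-\infty,0]$ and $\Theta=\pi/2$ on $[3/\gamma,\infty)$. Moreover,
$$0\le\Theta'\le\gamma,\qquad|\Theta''|+|\Theta'''|\lesssim\gamma,\qquad\Theta(d)\ge\min\{\gamma(d-1),\pi/2\}.$$
Define
$$\alpha_t=\Theta(d_t),\qquad\zeta_t=-\Theta'(d_t)\frac{w_t^2}{\rho_t^2},\qquad\varphi_t=\alpha_t+\arctan\zeta_t.$$
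These satisfy
$$|\zeta_t|\le\gamma,\qquad|\varphi_t|\le\pi/2,\qquad\varphi_t\ge\min\{\gamma(d_t-2),\ \pi/2-\gamma\}. \tag{10}$$
If $t$ is not turning, then $\zeta_t=0$ and both angles are locally constant. If $t$ is inactive, both angles vanish.

**The map.** Starting from $\nu_1=e$, define
$$u_t=\cos\varphi_t\,e_t+\sin\varphi_t\,\nu_t,\qquad\nu_{t+1}=-\sin\varphi_t\,e_t+\cos\varphi_t\,\nu_t.$$
Each step is a plane rotation, so $U(w)=[u_1,\dots,u_N,\nu_{N+1}]$ is an orthogonal matrix. Finally, define the smooth functions
$$\Phi(w)=\sum_{t=1}^Nw_t\big(\cos\alpha_t\,e_t+\sin\alpha_t\,\nu_t\big)+w_{N+1}\nu_{N+1},\qquad g(w)=e^\top\Phi(w). \tag{11}$$

Two lemmas control how the spirals overlap.

**Lemma 2.** *If two active nodes are not siblings, their radii differ by a factor of at least $2$.*

*Proof.* Siblings have equal radii. By (9), the radius drops by a factor of at least $2K$ from parent to child. This settles the case in which one of the nodes is a root.

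Otherwise let $t,\tilde t$ have parents $p<\tilde p$. If $p$ is an ancestor of $\tilde p$, then $R_t\ge R_{\tilde p}\ge2R_{\tilde t}$. If not, then $t<\tilde p$, and
$$R_t\ge\rho_t\ge s_{t+1}/K\ge s_{\tilde p}/K\ge2R_{\tilde t}.\qquad∎$$

Active radii lie in $[1/K,R_*]$. Hence
$$\#\{\text{active nodes}\}\lesssim bK^4\ln^2K,\qquad\|\zeta\|\lesssim\sqrt b\,\ln K. \tag{12}$$

Fix $w$ and a unit vector $v$, and let a dot denote the derivative at $w$ in the direction $v$. Define
$$A(\varrho)=\max_{i\le N+1}\ \min\Big\{\frac\varrho{s_i},\frac{s_i}\varrho\Big\}|\dot s_i|,\qquad A_t=A(K\rho_t).$$

**Lemma 3.** *For every integer $l\ge0$,*
$$\sum_{t:\ l\le d_t<l+1}A_t^2\lesssim b.$$

*Proof.* For $j\in\mathbb Z$ let $I_j=\{i:2^{j-1}<s_i\le2^j\}$. Then $\|w_{I_j}\|\le2^j$. For $i\in I_j$,
$$|\dot s_i|=\frac{|w_{\ge i}^\top v_{\ge i}|}{s_i}\le2\sum_{k\le j}2^{k-j}\|v_{I_k}\|=:c_j.$$
Also $A(2^j)\le2\sum_k2^{-|j-k|}c_k$. Two applications of Young's convolution inequality give $\sum_jA(2^j)^2\lesssim1$.

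If $2^j\le K\rho_t<2^{j+1}$, then $A_t\le2A(2^j)$. If in addition $l\le d_t<l+1$, then $t$ is active and $R_t$ lies in a fixed interval whose endpoints have ratio less than $6$. By Lemma 2 there are $O(b)$ such nodes. Summing over $j$ proves the claim. ∎

**Proposition 1.** *The map $\Phi$ has the following properties.*

1. *$\|J_\Phi(w)-U(w)\|\lesssim\eta$ for every $w$.*
2. *$J_\Phi$ is $\Lambda$-Lipschitz with $\Lambda=K^C$.*
3. *If $w\in\mathcal V_k$ and $0\le k\le N-\ell$, then $\|\nabla g(w)_{>k+\ell}\|\lesssim\eta$.*

*Proof of 1.* Let $\Phi_{>t}$ be the sum of the terms of (11) with index greater than $t$. The vector multiplying $w_i$ in (11) is within $|\zeta_i|$ of $u_i$. By (12),
$$\|\Phi_{>t}\|\le(1+\|\zeta\|)\|w_{>t}\|\lesssim\sqrt b\,\ln K\,\|w_{>t}\|. \tag{13}$$

Regard $w,\alpha,\varphi$ temporarily as independent variables. We can write $\Phi_{>t}$ as $y_t\nu_{t+1}$ plus a combination of $e_{t+1},\dots,e_N$. Here $y_t=\nu_{t+1}^\top\Phi_{>t}$, and none of the coefficients depends on an angle of index at most $t$. Since $\partial\nu_{t+1}/\partial\varphi_t=-u_t$, we get
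$$\frac{\partial\Phi}{\partial\varphi_t}=-y_tu_t,\qquad\frac{\partial\Phi}{\partial\alpha_t}=w_t\omega_t,\qquad\omega_t:=-\sin\alpha_t\,e_t+\cos\alpha_t\,\nu_t.$$

Now restore the dependence of the angles on $w$. We have $w_t\dot\alpha_t=\zeta_tv_t+\beta_t$, where
$$\beta_t=w_t\Theta'(d_t)\Big(\frac{\dot R_t}{R_t}-\frac{s_{t+1}\dot s_{t+1}}{K^2\rho_t^2}\Big).$$
The angle $\varphi_t$ was chosen so that
$$\cos\alpha_t\,e_t+\sin\alpha_t\,\nu_t+\zeta_t\omega_t=\sqrt{1+\zeta_t^2}\;u_t.$$
The chain rule therefore gives
$$(J_\Phi-U)v=\sum_t\Big(\sqrt{1+\zeta_t^2}-1\Big)v_tu_t+\sum_t\beta_t\omega_t-\sum_ty_t\dot\varphi_tu_t. \tag{14}$$
Only turning nodes contribute to these sums.

Let $t$ be turning. Unrolling (9) expresses $1/R_t$ as a positive constant plus a positive combination of the quantities $1/s_p$ over the ancestors $p$ of $t$. Thus $|\dot R_t|/R_t\le\max_p|\dot s_p|/s_p$, with the value zero for a root. Each ancestor satisfies $s_p\ge2KR_t\ge K\rho_t$, whereas $s_{t+1}\le K\rho_t$. By the definition of $A_t$,
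$$\frac{|\dot R_t|}{R_t}\le\frac{A_t}{K\rho_t},\qquad\frac{s_{t+1}|\dot s_{t+1}|}{K^2\rho_t^2}\le\frac{A_t}{K\rho_t}.$$
Using $|w_t|\le\rho_t$ and (13), we deduce
$$|\beta_t|\le\frac{2\gamma A_t}K,\qquad|\dot\varphi_t|\lesssim\frac\gamma{\rho_t}\Big(|v_t|+\frac{A_t}K\Big),\qquad|y_t|\lesssim K\rho_t\sqrt b\,\ln K. \tag{15}$$

The first sum in (14) has norm at most $\gamma^2\le\eta$.

For the third sum, Lemma 3 gives $\sum_{\text{turning}}A_t^2\lesssim b/\gamma$. As the $u_t$ are orthonormal, its norm is
$$\lesssim\gamma\sqrt b\,\ln K\,\big(K+\sqrt{b/\gamma}\big)\lesssim\frac{b\ln K}K\le\eta.$$

We split the second sum according to $d_t$. For the nodes with $0\le d_t<4$, Cauchy–Schwarz, (12) and Lemma 3 give
$$\sum|\beta_t|\lesssim\frac\gamma K\big(bK^4\ln^2K\big)^{1/2}\sqrt b=\frac{b\ln K}K\le\eta.$$
For the nodes with $4\le d_t\le3/\gamma$, (10) gives $\sin\varphi_t\gtrsim\gamma d_t$. Substitute $\nu_t=(u_t-\cos\varphi_t\,e_t)/\sin\varphi_t$ in $\omega_t$. Each of the families $(u_t)$ and $(e_t)$ is orthonormal, so over these nodes
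$$\Big\|\sum\beta_t\omega_t\Big\|^2\lesssim\sum\frac{\beta_t^2}{\sin^2\varphi_t}\lesssim\frac1{K^2}\sum\frac{A_t^2}{d_t^2}\lesssim\frac b{K^2}\sum_{l\ge4}\frac1{l^2}\lesssim\eta^2.$$
This proves part 1.

*Proof of 2.* Let $t$ be turning and $i\in\{1,2\}$. The derivatives of order $i$ of $\ln\rho_t$ and of $w_t^2/\rho_t^2$ have norm $O(\rho_t^{-i})$. The same holds for $-\ln R_t$, because it is a log-sum-exp of a constant and of shifts of the functions $-\ln s_p$, with $s_p\ge\rho_t$. It therefore holds for $\alpha_t,\zeta_t$ and $\varphi_t$.

Differentiate (14) once more. There are at most $K^C$ nonzero terms, by (12). The derivatives of $U,u_t$ and $\omega_t$ are bounded by the sum of the gradient norms of the turning angles. This sum is at most $K^C$, since $\rho_t\ge1/K$.

With the angles fixed, the gradient of $y_t$ in $w$ is bounded by (13). Its partial derivatives in $\alpha_j$ and $\varphi_j$ are bounded by $|w_j|$ and $|y_j|$, so $\|\nabla y_t\|\le K^C$. Finally, second derivatives of the angles occur only multiplied by $w_t$ or $y_t$, and both are at most $K^C\rho_t$ in size. Every term is thus bounded by $K^C$.

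*Proof of 3.* Choose a leaf $t_\ell\in(k,k+\ell]$, with ancestors $t_1,\dots,t_{\ell-1}$ listed from the root. From (9) and $s_t\ge\rho_t$,
$$\ln R_{t_{i+1}}\ge\ln R_{t_i}-\ln(4K)-(d_{t_i})_+.$$
Since $w\in\mathcal V_k$, we have $\rho_{t_\ell}=1/K$, and so $d_{t_\ell}\ge\ln R_{t_\ell}$. Summing gives
$$\sum_{i=1}^\ell(d_{t_i})_+\ge\ell\ln\frac{81}4\ge3\ell,\qquad\text{hence}\qquad\sum_{i=1}^\ell(d_{t_i}-2)_+\ge\ell.$$
By (10) and Cauchy–Schwarz, either some $\varphi_{t_i}\ge\pi/2-\gamma$, or $\sum_i\varphi_{t_i}^2\ge\gamma^2\ell\ge2\ln K$. We have $0\le\cos\varphi\le\exp(-\varphi^2/2)$ for $|\varphi|\le\pi/2$, so in both cases
$$\prod_{t\le t_\ell}\cos\varphi_t\le1/K\le\eta.$$

The columns of $U$ with index greater than $t_\ell$ span the same space as $\nu_{t_\ell+1},e_{t_\ell+1},\dots,e_N$. Therefore $\|(U^\top e)_{>t_\ell}\|=|e^\top\nu_{t_\ell+1}|$, which equals the displayed product. Since $\nabla g=J_\Phi^\top e$, part 1 completes the proof. ∎

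## 5 Proving the Lower Bound with Least Squares

We first make the small tail of $\nabla g$ vanish exactly. This gives a zero-chain in the sense of [14], advancing in blocks of length $\ell$. Cutoffs by tail norms are used for a similar purpose in [15].

**Lemma 4.** *There is a smooth function $\hat g$ with $K^C$-Lipschitz gradient such that:*

1. *$|\hat g-g|\lesssim1$ and $\|\nabla\hat g-\nabla g\|\lesssim\eta$ everywhere, and $\hat g=g$ where $|w_{N+1}|\ge1$;*
2. *if $w\in\mathcal V_k$ and $k\le N-\ell$, then $\nabla\hat g(w)\in\mathcal V_{k+\ell}$.*

*Proof.* Let $\varepsilon=\eta/\Lambda$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Set $\hat g=g\circ\Psi$, where
$$\Psi_t(w)=w_t\quad(t\le\ell),\qquad\Psi_t(w)=w_t\,\chi\big(\|w_{\ge t-\ell}\|/\varepsilon\big)\quad(t>\ell).$$
At $w\in\mathcal V_k$, the columns of $J_\Psi$ with index greater than $k+\ell$ vanish. This proves part 2.

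For arbitrary $w$, let $k\ge0$ be least with $\|w_{>k}\|<2\varepsilon$. The first $k+\ell$ entries of $\Psi(w)-w$ vanish, as do the first $k+\ell$ rows of $J_\Psi-I$. Direct differentiation gives
$$\|\Psi(w)-w\|\le2\varepsilon,\qquad\|J_\Psi\|\lesssim1,\qquad\|\nabla^2\Psi\|\lesssim1/\varepsilon.$$
These imply the bound on $\hat g-g$ and the Lipschitz bound. Also $\Psi(w)=w$ where $|w_{N+1}|\ge1$.

It remains to bound
$$\nabla\hat g(w)-\nabla g(w)=(J_\Psi-I)^\top\nabla g(\Psi(w))+\nabla g(\Psi(w))-\nabla g(w).$$
If $k>N-\ell$, this vanishes. Otherwise $\Psi(w)$ is within $2\varepsilon$ of $\mathcal V_k$, and Proposition 1 bounds its norm by $C(\eta+\Lambda\varepsilon)\lesssim\eta$. ∎

Put $D=K^3R_*$ and
$$F(w)=\tfrac12\|w\|^2+D\,\hat g(w)+\tfrac12D^2.$$
The gradient of $F$ is $K^CR_*$-Lipschitz.

**Lemma 5.** *We have $F=\frac12\|B\|^2$ for a smooth diffeomorphism $B$ with $B(-De)=0$ and*
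$$(1-C\eta)\|w-\tilde w\|\le\|B(w)-B(\tilde w)\|\le(1+C\eta)\|w-\tilde w\|.$$

*Proof.* Let $Z=\Phi+De$ and
$$E=F-\tfrac12\|Z\|^2=\tfrac12\big(\|w\|^2-\|\Phi\|^2\big)+D(\hat g-g).$$
Where $|w_{N+1}|>KR_*$, every node is inactive. There $\Phi(w)=w$ and $E=0$.

Fix a point in the slab $|w_{N+1}|\le KR_*$. Let $P$ be the projection onto the coordinates with $s_i\le2KR_*$, which form a final segment containing $N+1$. All earlier nodes are inactive near this point. Thus, locally,
$$\|w\|^2-\|\Phi\|^2=\|Pw\|^2-\|P\Phi\|^2.$$
By (13), $\|Pw\|+\|P\Phi\|\lesssim K^2R_*\le\eta D$. On the slab we therefore have
$$|E|\lesssim\eta D^2,\qquad\|\nabla E\|\lesssim\eta D,\qquad\|Z\|\ge D-\|P\Phi\|\ge D/2.$$

Define $B=\lambda Z$, where $\lambda=(1+2E/\|Z\|^2)^{1/2}$ and $\lambda=1$ outside the slab. Then $B$ is smooth, $F=\frac12\|B\|^2$ and $B(-De)=0$. The preceding bounds give $|\lambda-1|\lesssim\eta$ and $\|Z\|\|\nabla\lambda\|\lesssim\eta$. Hence $\|J_B-U\|\lesssim\eta$ everywhere.

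Hadamard's theorem states that a $C^1$ self-map of Euclidean space whose Jacobian has a uniformly bounded inverse is a diffeomorphism. Applying the mean value inequality to $B$ and $B^{-1}$ finishes the proof. ∎

*Proof of (2).* Take $\eta=c\delta$ with $c>0$ a small absolute constant. By Lemma 5 and Remark 1, the pair $(\frac12\|\cdot\|^2,B)$ satisfies (A0)–(A3) with
$$r/\tau\le1+\delta,\qquad(rL+\xi)/(\tau\mu)\le K^C(81K)^\ell.$$

We use the standard resisting-oracle argument [2, 14]. Let $n=2N+2$, and let $O\in\mathbb R^{n\times(N+1)}$ have orthonormal columns, to be chosen below. Consider
$$f(x)=\tfrac12\|x\|^2+D\,\hat g(O^\top x)+\tfrac12D^2,$$
with starting point $0$. Extending $B$ by the identity on the orthogonal complement of these columns shows that $f$ is an instance with the same constants. Its minimizer is $x^*=-DOe$, and $f(x^*)=0$.

Suppose that a deterministic algorithm makes at most $N/\ell$ queries. After its $i$-th query $x^i$, choose columns $(i-1)\ell+1,\dots,i\ell$ orthogonal to $x^1,\dots,x^i$ and to the earlier columns. After it announces its output $\hat x$, choose the remaining columns orthogonal to all the queries and to $\hat x$. The dimension is large enough for these choices.

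Then $O^\top x^i\in\mathcal V_{(i-1)\ell}$. By Lemma 4, the $i$-th answer depends only on the first $i\ell$ columns, so every answer is consistent with the final matrix. The last column is orthogonal to $\hat x$, whence $\|\hat x-x^*\|\ge D=\|x^*\|$. For $\delta<1$ it follows that
$$f(\hat x)\ge\frac\tau2D^2\ge\frac{f(0)}{1+\delta}>\frac{f(0)}2.$$
Thus $\mathcal N(\kappa,\delta)\ge b^\ell/\ell$ whenever $\kappa\ge K^C(81K)^\ell$.

Given $\kappa$, choose the largest $K$ satisfying this inequality. Then $\ln\kappa=(1+o(1))\ell\ln K$ and $K=(\ln\kappa)^{1/4-o(1)}$. For $\delta=(\ln\kappa)^{-a}$ with $a<1/4$, we get $b=K^{1-4a-o(1)}$, which is at least $2$ for large $\kappa$. Hence $b^\ell/\ell=\kappa^{1-4a-o(1)}$. ∎

The remaining assertions of Theorem 1 follow by letting $a\to0$ in (2) and $a\to\infty$ in (3), since $\mathcal N$ is nondecreasing in $\delta$ and $\sqrt\kappa\lesssim\mathcal N\lesssim\kappa$.

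## 6 Conclusions

No fixed bound $r/\tau\le1+\delta$ with $\delta>0$ can replace the curvature condition of C-FISTA. Under such a bound alone, gradient descent has the optimal exponent, even for a perfectly conditioned outer function. The accelerated exponent returns once $\delta$ is smaller than every inverse power of $\ln\kappa$.

We have identified the scale of this transition, but not the exact exponent at $\delta=(\ln\kappa)^{-a}$ for fixed $a$. The lower bound concerns deterministic methods, high dimension, and a constant-factor reduction of the gap. We have not treated randomized methods, or oracles that also return $B(x)$.
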